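\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Mh}{\hat{\mathbf{M}}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{Output regulation from input-output data:\\ a short proof by superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
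\maketitle

\begin{abstract}
An unknown multivariable discrete-time linear system, observable and with known observability index, is driven by an unmeasured exosignal whose generator is known and has no decaying modes.
Bisoffi, Liu, Hu and De Persis proved that a semidefinite program built from input-output data of this system yields, whenever it is feasible, a controller for output regulation.
We give a short, self-contained proof of their theorem, with the same hypotheses and the same controller.
It uses twice the fact that linear combinations of time-shifted solutions are solutions: on the recorded experiment to get stability, and on the closed loop to get regulation.
Neither an auxiliary system nor a Sylvester equation is needed.
\end{abstract}

\section{Introduction}

A regulator has two tasks.
It must stabilize the plant when references and disturbances are absent, and it must drive the error to zero when they are present.
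These external signals form the exosignal, which is produced by an autonomous system, the exosystem.
When a record of inputs and outputs replaces the plant model, two obstacles arise: the record is corrupted by an exosignal that nobody measured, and it does not contain the state.

Bisoffi, Liu, Hu and De Persis \cite{BLHD} overcome both obstacles with one semidefinite program (SDP).
For an observable linear plant with known observability index and a known exosystem without decaying modes, their main result \cite[Theorem~4.5]{BLHD} turns each solution of the SDP into a regulator.
Their proof constructs an auxiliary system whose state is a window of past inputs and outputs, establishes regulation for it through a Sylvester equation, and then matches its solutions with those of the plant \cite[Appendices~A, B, E, F, H, I]{BLHD}.
We show that the theorem can be proved directly on the plant, without these three stages.

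\subsection{Contribution}

Our proof consists of two observations.
(i)~With zero exosignal, each window of $\ell+1$ closed-loop samples, where $\ell$ is the observability index, is a linear combination of recorded windows, and the SDP supplies the coefficients.
This gives stability.
(ii)~With any exosignal, the closed-loop output is a state component of another closed-loop solution, whose exosignal is zero.
Stability therefore gives regulation.
The argument computes neither an input-output model nor a steady state, and its only outside ingredients are the Schur complement and the Lyapunov test for a matrix.

We also give short proofs of two companion results of \cite{BLHD}, namely the factorization of the recorded exosignal and the regulation of the auxiliary system.
The proof of the main theorem uses neither.

\subsection{Relation with the literature}

The theorem, the SDP and the controller are those of \cite{BLHD}, which contains the only earlier proof known to us.
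Behind the SDP are the data-based parametrization of feedback gains in \cite{DT} and the linear constraint that filters out the exosignal in \cite{HDST}.
The auxiliary-system method, which we bypass, comes from \cite{DT,LBDM}.

Both of our observations adapt classical ideas.
Combining recorded windows is the basis of the fundamental lemma \cite{WRMD} and of data-driven simulation \cite{MR}, where a long enough past fixes the initial condition; we prove from scratch the little that we need of this.
In the same tradition, \cite{YBH} takes the coefficients of the combination as a state and designs stabilizers, in the absence of exosignals.
That stability and an internal model together imply regulation is due to \cite{Davison,FW}.
Applying the polynomial of the exosystem to the signals in the loop is the device of the error-space approach to robust tracking, as presented in \cite{FPE}.
What we add is that these two ideas suffice for the theorem of \cite{BLHD}.

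The closest later work we know is \cite{LWX}.
Under an excitation condition, its Theorem~1 parametrizes by recorded windows the trajectories driven by the same exosystem realization as the data.
It concerns a different, predictive controller, and its analysis relies on regulator equations and on the auxiliary system of \cite{BLHD}.

\subsection{Outline}

Section~\ref{sec:problem} describes the plant, the data and the controller.
Section~\ref{sec:rep} contains the first observation.
Section~\ref{sec:reg} contains the second one, the main theorem and the companion results.
Section~\ref{sec:example} gives an example that can be checked by hand.
Appendices~\ref{app:rep}--\ref{app:main} are the entire proof of the main theorem, and the remaining two appendices treat the companion results.

\subsection{Notation}

We write $(a,b)$ for the column vector obtained by stacking $a$ on $b$, and $M\succ0$ for a symmetric positive definite $M$.
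A square matrix is Schur if its eigenvalues lie in the open unit disc.
The forward shift of a signal $f$ is $f^+=\sigma f$, that is, $(\sigma f)(k)=f(k+1)$.
A bar marks the signals of the data-collection experiment.

\section{Problem formulation}
\label{sec:problem}

The setting is that of \cite{BLHD}.
Exosystem and plant are
\begin{equation}\label{eq:sys}
w^+=Sw,\qquad x^+=Ax+Bu+Pw,\qquad y=Cx+Qw,
\end{equation}
with exosignal $w\in\R^{n_w}$, state $x\in\R^n$, input $u\in\R^m$ and output $y\in\R^p$.
Of the matrices only $S$ is known, and of the signals only $u$ and $y$ are measured.

\begin{assumption}\label{ass:S}
$S$ has no eigenvalue in the open unit disc.
\end{assumption}

\begin{assumption}\label{ass:obs}
$(A,C)$ is observable.
The designer is given its observability index, the least $\ell$ for which $Cx=CAx=\dots=CA^{\ell-1}x=0$ implies $x=0$.
\end{assumption}

Let $m_S(\lambda)=s_0+s_1\lambda+\dots+s_{d-1}\lambda^{d-1}+\lambda^d$ be the minimal polynomial of $S$.
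The internal model has state $\eta=(\eta_1,\dots,\eta_d)$, with $\eta_i\in\R^p$, and dynamics
\begin{equation}\label{eq:im}
\eta^+=\Phi\eta+Gy:=(\eta_2,\dots,\eta_d,\;y-s_0\eta_1-\dots-s_{d-1}\eta_d).
\end{equation}
To a solution of \eqref{eq:sys}--\eqref{eq:im} we attach, for $k\ge\ell$, the vector
\begin{equation}\label{eq:psi}
\psi(k):=\big(y(k-\ell),\dots,y(k-1),\;u(k-\ell),\dots,u(k-1),\;\eta(k)\big)\in\R^\nu,
\end{equation}
where $\nu:=(m+p)\ell+pd$.
The experiment is one such solution $(\bar w,\bar x,\bar u,\bar y,\bar\eta)$, run for $k=0,\dots,T$ with $T\ge\ell$; its last step also produces $\bar\eta(T+1)$.
It provides the data
\begin{equation}\label{eq:data}
\begin{gathered}
U_1:=\bmat{\bar u(\ell)&\cdots&\bar u(T)},\\
\Psi_0:=\bmat{\bar\psi(\ell)&\cdots&\bar\psi(T)},\qquad
\Psi_1:=\bmat{\bar\psi(\ell+1)&\cdots&\bar\psi(T+1)},
\end{gathered}
\end{equation}
whereas $W_0:=\bmat{\bar w(\ell)&\cdots&\bar w(T)}$ and $X_0:=\bmat{\bar x(\ell)&\cdots&\bar x(T)}$ remain unknown.

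The controller consists of the internal model, a shift register $\chi=(\chi_1,\dots,\chi_{2\ell})$ with $\ell$ blocks in $\R^p$ followed by $\ell$ blocks in $\R^m$, and a gain $\cK\in\R^{m\times\nu}$:
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\chi^+&=\mathbf F\chi+\mathbf Ly+\mathbf Bu:=(\chi_2,\dots,\chi_\ell,y,\;\chi_{\ell+2},\dots,\chi_{2\ell},u),\\
\eta^+&=\Phi\eta+Gy,\qquad u=\cK z,\qquad z:=(\chi,\eta).
\end{aligned}
\end{equation}
By the \emph{closed loop} we mean \eqref{eq:sys} together with \eqref{eq:ctrl}.
After $\ell$ steps the initial content of the register has been shifted out, so every closed-loop solution satisfies
\begin{equation}\label{eq:z=psi}
z(k)=\psi(k)\qquad\text{for all }k\ge\ell.
\end{equation}

\begin{problem}\label{prob}
Compute from \eqref{eq:data} a gain $\cK$ for which
\begin{itemize}
\item[(i)] the closed loop with $w=0$ is globally asymptotically stable;
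\item[(ii)] $y(k)\to0$ as $k\to\infty$, from every initial condition $(w(0),x(0),\chi(0),\eta(0))$.
\end{itemize}
\end{problem}

\section{Data-based representation of the unforced closed loop}
\label{sec:rep}

All equations above are linear with constant coefficients.
Hence a linear combination of time shifts of solutions is again a solution, wherever all its terms are defined.
We call this fact \emph{superposition}.
Applied to the experiment, it expresses the closed loop with $w=0$ through the recorded windows.

\begin{lemma}\label{lem:rep}
Under Assumptions~\ref{ass:S}--\ref{ass:obs}, let $\cG\in\R^{(T-\ell+1)\times\nu}$ satisfy
\begin{equation}\label{eq:G}
W_0\cG=0,\qquad U_1\cG=\cK,\qquad \Psi_0\cG=I.
\end{equation}
Then every closed-loop solution with $w=0$ obeys
\begin{equation}\label{eq:rep}
x(k)=X_0\cG z(k),\qquad z(k+1)=\Psi_1\cG z(k)\qquad\text{for all }k\ge\ell.
\end{equation}
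\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:rep}.
\end{proof}

Thus the whole state $(x,z)$ decays as soon as $\Psi_1\cG$ is Schur.

\section{Data-driven output regulation}
\label{sec:reg}

We solve Problem~\ref{prob} in Section~\ref{sec:main} and turn to the companion results in Section~\ref{sec:companion}.

\subsection{From stability to output regulation}
\label{sec:main}

A second use of superposition reduces item~(ii) of Problem~\ref{prob} to item~(i).

\begin{lemma}\label{lem:im}
Let $\cK$ be any gain and $y$ the output of any closed-loop solution.
Then $y$ equals the component $\eta_1$ of a closed-loop solution with zero exosignal.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:im}.
\end{proof}

The two lemmas yield the main theorem.

\begin{theorem}[{\cite[Theorem~4.5]{BLHD}}]\label{thm:main}
Under Assumptions~\ref{ass:S}--\ref{ass:obs}, suppose that $W_0=\hat L_0\Mh$ for some $\hat L_0$ and a known $\Mh$.
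If a symmetric $\cX\in\R^{\nu\times\nu}$ and a matrix $\cY\in\R^{(T-\ell+1)\times\nu}$ solve the SDP
\begin{equation}\label{eq:sdp}
\cX\succ0,\qquad \Psi_0\cY=\cX,\qquad \Mh\cY=0,\qquad
\bmat{\cX&\Psi_1\cY\\(\Psi_1\cY)^\top&\cX}\succ0,
\end{equation}
then the controller \eqref{eq:ctrl} with $\cK:=U_1\cY\cX^{-1}$ meets items~(i) and~(ii) of Problem~\ref{prob}.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The proof uses Assumption~\ref{ass:S} only through the invertibility of $S$, and it never uses the minimality of $\ell$.
It does not enlarge the set of data for which \eqref{eq:sdp} is feasible.
In particular, feasibility still requires $p\ell=n$; see \cite[Proposition~4.3]{BLHD} and the discussion after it.
\end{remark}

\subsection{Factorization of the exosignal and regulation of the auxiliary system}
\label{sec:companion}

The factorization assumed in Theorem~\ref{thm:main} always exists.
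It is obtained in \cite[Lemma~3.3]{BLHD} from the Jordan form of $S$, and in \cite[Lemma~3.4]{BLHD}, after \cite{MWMS}, from a cyclic vector of $S$ when there is one.
Polynomial division gives it for every $S$, with $d\le n_w$ rows.

\begin{lemma}\label{lem:factor}
Let $r_j\in\R^d$ list, by increasing degree, the coefficients of the remainder of $\lambda^j$ modulo $m_S$, and let $\Mh:=\bmat{r_0&\cdots&r_{T-\ell}}$.
Then $W_0=\hat L_0\Mh$ for some $\hat L_0$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:factor}.
\end{proof}

We finally recover \cite[Theorem~4.1]{BLHD}.
Under Assumptions~\ref{ass:S}--\ref{ass:obs}, one can solve the output equations at times $k-\ell,\dots,k-1$ for $x(k-\ell)$ with a left inverse of the observability matrix, propagate the result to time $k$, and substitute $w(k-i)=S^{-i}w(k)$.
This produces matrices $Z_1$ and $Z_w$ such that all solutions of \eqref{eq:sys} satisfy
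\begin{equation}\label{eq:arx}
y(k)=Z_1\big(y(k-\ell),\dots,y(k-1),u(k-\ell),\dots,u(k-1)\big)+Z_ww(k),\qquad k\ge\ell.
\end{equation}
In \cite{BLHD} these matrices are called $Z_1$ and $Z_2\mathbf S$, and the auxiliary closed loop is
\begin{equation}\label{eq:aux}
\begin{gathered}
\omega^+=S\omega,\qquad \xi^+=\mathbf F\xi+\mathbf L\varphi+\mathbf Bv,\qquad \varphi=Z_1\xi+Z_w\omega,\\
\mu^+=\Phi\mu+G\varphi,\qquad v=\cK\smat{\xi\\ \mu}.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:aux}
Take the hypotheses and the gain of Theorem~\ref{thm:main}, and any $Z_1$, $Z_w$ for which \eqref{eq:arx} holds.
Then \eqref{eq:aux} with $\omega=0$ is globally asymptotically stable, and $\varphi(k)\to0$ from every $(\omega(0),\xi(0),\mu(0))$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:aux}.
\end{proof}

\section{Numerical example}
\label{sec:example}

Take $w^+=w$, $x^+=2x+u+w$ and $y=x$, so that $\ell=d=1$ and $\eta^+=\eta+y$.
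Let $T=4$, $\bar w=1$ and $\bar x(0)=\bar\eta(0)=0$.
The inputs $-1,0,-3,-1,-1$ produce the outputs $0,0,1,0,0$, whence
\[
U_1=\smat{0&-3&-1&-1},\qquad
\Psi_0=\smat{0&0&1&0\\-1&0&-3&-1\\0&0&1&1},\qquad
\Psi_1=\smat{0&1&0&0\\0&-3&-1&-1\\0&1&1&1}.
\]
Lemma~\ref{lem:factor} gives $\Mh=\smat{1&1&1&1}$.
The matrices
\[
\cG=\smat{-2&-1&-1\\2&1&0\\1&0&0\\-1&0&1},\qquad
H:=\Psi_1\cG=\smat{2&1&0\\-6&-3&-1\\2&1&1}
\]
satisfy $\Psi_0\cG=I$, $\Mh\cG=0$ and $H^3=0$.
So $\cX=\sum_{i=0}^2H^i(H^i)^\top$ and $\cY=\cG\cX$ solve \eqref{eq:sdp}, and $\cK=\smat{-6&-3&-1}$.

Now run the closed loop from $x(0)=0$ and $z(0)=0$ with $w=1$.
Its output is $0,1,3,0,0,\dots$.
The increments of this solution form a solution with zero exosignal.
For $k=1,2,3$, the increments $z(k+1)-z(k)$ are $(1,0,1)$, $(2,-7,3)$ and $(-3,6,0)$, and the later ones vanish.
They evolve under $H$, as in Lemma~\ref{lem:rep}, and their last entries are $y(1)$, $y(2)$ and $y(3)$, as in Lemma~\ref{lem:im}.

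\appendix

\section{Proof of Lemma~\ref{lem:rep}}
\label{app:rep}

Fix $k\ge\ell$ and let $g=(g_0,\dots,g_{T-\ell}):=\cG z(k)$.
For each signal $f\in\{w,x,u,y,\eta\}$, subtract from the closed-loop window the combination of recorded windows with weights $g$:
\[
\tilde f(t):=f(k-\ell+t)-\sum_{j=0}^{T-\ell}g_j\,\bar f(j+t),\qquad t=0,\dots,\ell,
\]
with $t=\ell+1$ also allowed for $f=\eta$.
By superposition these differences obey \eqref{eq:sys}--\eqref{eq:im}.
Form $\tilde\psi$ from them as in \eqref{eq:psi}.
By $w=0$, \eqref{eq:z=psi} and \eqref{eq:G},
\[
\tilde w(\ell)=-W_0g=0,\qquad
\tilde u(\ell)=\cK z(k)-U_1g=0,\qquad
\tilde\psi(\ell)=z(k)-\Psi_0g=0.
\]
The last equality says that $\tilde y(t)=0$ and $\tilde u(t)=0$ for $t<\ell$, and that $\tilde\eta(\ell)=0$.
Since $S$ is invertible, the first one gives $\tilde w(t)=S^{t-\ell}\tilde w(\ell)=0$ for $t\le\ell$.
Hence $\tilde x(t)=A^t\tilde x(0)$ and $\tilde y(t)=CA^t\tilde x(0)$ for $t\le\ell$, and Assumption~\ref{ass:obs} forces $\tilde x(0)=0$.

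It follows that $\tilde x(\ell)$, $\tilde y(\ell)$ and $\tilde\eta(\ell+1)=\Phi\tilde\eta(\ell)+G\tilde y(\ell)$ vanish.
Together with $\tilde u(\ell)=0$, this gives
\[
0=\tilde x(\ell)=x(k)-X_0g,\qquad 0=\tilde\psi(\ell+1)=z(k+1)-\Psi_1g,
\]
which is \eqref{eq:rep}.\qed

\section{Proof of Lemma~\ref{lem:im}}
\label{app:im}

Apply $m_S(\sigma)$ to every signal of the given solution.
By superposition the result is a closed-loop solution, and its exosignal is $m_S(\sigma)w=m_S(S)w=0$.
The first $d-1$ blocks of \eqref{eq:im} give $\eta_i=\sigma^{i-1}\eta_1$ for $i=1,\dots,d$, so the last block reads
\[
m_S(\sigma)\eta_1=y.
\]
The left-hand side is the component $\eta_1$ of the new solution.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\cG:=\cY\cX^{-1}$ and $H:=\Psi_1\cG$.
Then $W_0\cG=\hat L_0\Mh\cY\cX^{-1}=0$, $U_1\cG=\cK$ and $\Psi_0\cG=I$, so Lemma~\ref{lem:rep} applies.
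A Schur complement in the last inequality of \eqref{eq:sdp} gives $\cX-H\cX H^\top\succ0$, so $H$ is Schur by the Lyapunov test.
By \eqref{eq:rep}, $z(k)\to0$ and $x(k)\to0$ along every closed-loop solution with $w=0$.
The powers of the state matrix of this linear system therefore tend to zero, which is item~(i).
By Lemma~\ref{lem:im}, every closed-loop output is a component of $z$ along one of these solutions, and item~(ii) follows.\qed

\section{Proof of Lemma~\ref{lem:factor}}
\label{app:factor}

Put $\hat L_0:=\bmat{\bar w(\ell)&S\bar w(\ell)&\cdots&S^{d-1}\bar w(\ell)}$.
As $m_S(S)=0$, the polynomial $\lambda^j$ and its remainder take the same value at $S$.
Hence $\bar w(\ell+j)=S^j\bar w(\ell)=\hat L_0r_j$ for $j=0,\dots,T-\ell$.\qed

\section{Proof of Proposition~\ref{prop:aux}}
\label{app:aux}

For stability we argue as in \cite{BLHD}.
Eliminating $\varphi$ from \eqref{eq:aux} gives a recursion
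$\smat{\xi\\ \mu}^+=\mathcal A\smat{\xi\\ \mu}+\mathcal Bv+\mathcal P\omega$.
By \eqref{eq:im}, \eqref{eq:psi} and \eqref{eq:arx}, the recorded signals $\bar\psi$, $\bar u$, $\bar w$ obey the same recursion for $k=\ell,\dots,T$, that is, $\Psi_1=\mathcal A\Psi_0+\mathcal BU_1+\mathcal PW_0$.
Multiplying on the right by the matrix $\cG$ of Appendix~\ref{app:main} gives $\mathcal A+\mathcal B\cK=H$, which is Schur.

For regulation, apply $m_S(\sigma)$ to any solution of \eqref{eq:aux}.
As in Appendix~\ref{app:im}, the result is a solution with zero exosignal that has $m_S(\sigma)\mu_1=\varphi$ as a state component.
Hence $\varphi(k)\to0$.\qed

\begin{thebibliography}{99}

\bibitem{BLHD}
{\sc A.~Bisoffi, W.~Liu, Z.~Hu, and C.~De~Persis}, {\em Output regulation via input-output data}, arXiv preprint arXiv:2605.22562, (2026).

\bibitem{Davison}
{\sc E.~J. Davison}, {\em The robust control of a servomechanism problem for linear time-invariant multivariable systems}, IEEE Transactions on Automatic Control, 21 (1976), pp.~25--34.

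\bibitem{DT}
{\sc C.~De~Persis and P.~Tesi}, {\em Formulas for data-driven control: Stabilization, optimality, and robustness}, IEEE Transactions on Automatic Control, 65 (2020), pp.~909--924.

\bibitem{FW}
{\sc B.~A. Francis and W.~M. Wonham}, {\em The internal model principle of control theory}, Automatica, 12 (1976), pp.~457--465.

\bibitem{FPE}
{\sc G.~F. Franklin, J.~D. Powell, and A.~Emami-Naeini}, {\em Feedback Control of Dynamic Systems}, 7th~ed., Pearson, 2015.

\bibitem{HDST}
{\sc Z.~Hu, C.~De~Persis, J.~W. Simpson-Porco, and P.~Tesi}, {\em Data-driven harmonic output regulation of a class of nonlinear systems}, Systems \& Control Letters, 200 (2025), p.~106079.

\bibitem{LBDM}
{\sc L.~Li, A.~Bisoffi, C.~De~Persis, and N.~Monshizadeh}, {\em Controller synthesis from noisy-input noisy-output data}, Automatica, 183 (2026), p.~112545.

\bibitem{LWX}
{\sc W.~Liu, G.~Wang, and L.~Xie}, {\em Data-driven output regulation via predictive control}, arXiv preprint arXiv:2611.18020, (2026).

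\bibitem{MWMS}
{\sc J.~Mao, E.~Williams, T.~Mylvaganam, and G.~Scarciotti}, {\em One equation to rule them all -- Part II: Direct data-driven reduction and regulation}, arXiv preprint arXiv:2508.17251, (2025).

\bibitem{MR}
{\sc I.~Markovsky and P.~Rapisarda}, {\em Data-driven simulation and control}, International Journal of Control, 81 (2008), pp.~1946--1959.

\bibitem{WRMD}
{\sc J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor}, {\em A note on persistency of excitation}, Systems \& Control Letters, 54 (2005), pp.~325--329.

\bibitem{YBH}
{\sc Y.~Yan, J.~Bao, and B.~Huang}, {\em The intrinsic state variable in fundamental lemma and its use in stability design for data-based control}, arXiv preprint arXiv:2501.12626, (2025).

\end{thebibliography}

\end{document}
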